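# Integer-Weighted Matching in General Graphs in Nearly Quadratic Expected Time via Sufficient Caches

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jebara (2011) accelerate bipartite matching by caching a few heavy edges per node, and obtain $O(N^{2.5})$ time on $N$ nodes under a randomness assumption. This article shows that a suitably revised cache suffices on every input, bipartite or not. We give a Las Vegas algorithm that finds an exact maximum weight matching, or maximum weight perfect matching, in any graph with integer weights of magnitude at most $C$. Its expected running time is $O(N^2\,\mathrm{polylog}(NC))$. On dense graphs this is optimal up to the polylogarithmic factor, and it improves the exponent $2.5$ of Gabow and Tarjan (1991). The algorithm uses only Edmonds' search, sorting, selection and random sampling. Its memory requirement is nearly quadratic.

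## 1 INTRODUCTION

Most edges of a dense matching problem play no part in its solution, so a solver should not have to read them repeatedly. Huang and Jebara (2011) apply this principle to belief propagation. Each node caches its heaviest edges, and a stopping rule tells it when the rest of its row can be skipped. Their speedup is proved under the assumption that weights and messages are independently ordered. It is also confined to the bipartite case. On general graphs, belief propagation is guaranteed to work only when the linear program without odd-set constraints is tight (Bayati et al., 2007; Sanghavi et al., 2007).

This article removes both restrictions for weighted matching and brings the running time down to nearly the size of the weight matrix. Throughout, $\tilde O$ hides factors polylogarithmic in the number of nodes and the largest weight of the original input.

**Theorem 1.** *There is a randomized algorithm that, given any graph with $N$ nodes and integer edge weights of magnitude at most $C$, finds a maximum weight matching in expected time $\tilde O(N^2)$. Its output is always correct. The same holds for maximum weight perfect matching, when a perfect matching exists.*

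We run Edmonds' search on a cache of about $NL$ edges. A search either augments the matching or returns a dual solution that is feasible on the cache. We show how to revise the cache so that, after $\tilde O(N/L)$ searches, a weighted average of these duals is almost feasible on the whole graph.

The averaging argument needs the dual load on an edge to be a sum of two node terms, and blossoms destroy this property. However, blossoms with at most $L$ nodes affect fewer than $L$ edges per node, which the cache can tolerate. There are at most $N/L$ disjoint larger blossoms, so changes to their dual values can be discarded cheaply. The averaged dual therefore certifies that only $\tilde O(N/L)$ short augmentations remain. We can then afford to double $L$, and we continue until the cache is the whole graph.

**Related Work.** Edmonds (1965) gave the first polynomial algorithm for weighted matching in general graphs. Gabow and Tarjan (1991) reached $\tilde O(|E|\sqrt N)$ time for integer weights, and Duan, Pettie and Su (2018) improved the logarithmic factors. To our knowledge, this has remained the best exponent for algorithms with polylogarithmic dependence on $C$. The algebraic algorithm of Cygan et al. (2015) and the reduction to unweighted matching by Pettie (2012) both depend linearly on $C$.

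Faster algorithms are known for two special cases. Weighted bipartite matching takes $\tilde O(|E|+N^{1.5})$ time (van den Brand et al., 2020), or almost-linear time (Chen et al., 2022). Unweighted matching in general graphs takes $(N+|E|)^{1+o(1)}$ time (OpenAI, 2026), and Li, Li and Zhang (2026) give an $N^{2+o(1)}$ algorithm. We use none of these results.

Several ingredients come from earlier work. Solving on a sparse subgraph and pricing the other edges is established practice (Cook and Rohe, 1999). Doubling the sampling probability of violated constraints is due to Clarkson (1995), and Assadi (2024) applied it to approximate matching. Estimating $\ell_1$ distances by random cuts is a standard hashing technique (Indyk and Motwani, 1998). Haeupler, Jiang and Saranurak (2026) reduce exact minimum cost flow to a coarse primal-dual approximation, and our use of approximate augmentations has a similar purpose. Our outer loop adapts the plan of Duan, Pettie and Su: discard large blossoms between scales, solve inside small ones, and postpone a few unmatched nodes. The new contributions are the cache of Section 2.3 and the certificate built from it.

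**Outline.** Section 2 describes the algorithm, Section 3 proves Theorem 1, and Section 4 discusses its limits.

## 2 ALGORITHM DESCRIPTION

We fix notation and then build the algorithm from the inside out.

### 2.1 Dense Maximum Weight Matching

We minimize the cost $c$, which is the negated weight. Every node $v$ also receives a *stub* $\{v\}$, a one-ended edge with cost $c(v)$. A *matching* is a set of disjoint edges and stubs. Nodes it does not cover are *free*, and it is *perfect* if no node is free. Let $\mathrm{OPT}(c)$ be the least cost of a perfect matching. Stub costs $0$ encode maximum weight matching, and stub costs $NC+1$ encode maximum weight perfect matching.

A *dual* assigns a number $y_B$ to each odd set $B$ of nodes, with $y_B\ge0$ when $|B|\ge3$. An edge or stub *crosses* $B$ if it has exactly one node in $B$. Define

$$Y_v=\sum_{B\ni v}y_B,\qquad \mathrm{val}(y)=\sum_B y_B,\qquad s(e)=c(e)-\sum_{B:\ e\text{ crosses }B}y_B .$$

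The dual is *feasible* if every slack $s(e)$ is nonnegative, and $e$ is *tight* if $s(e)=0$. For an edge,

$$s(uv)=c(uv)-Y_u-Y_v+2\sum_{B\supseteq\{u,v\}}y_B. \tag{1}$$

For a matching $M$, let $\kappa_M(B)$ count the members of $M$ that cross $B$, plus the free nodes in $B$. This number is odd, and it is 1 for singletons. Summing slacks gives

$$c(M)+\sum_{v\text{ free}}Y_v=\mathrm{val}(y)+\mathrm{ex}(M),\qquad \mathrm{ex}(M)=\sum_{e\in M}s(e)+\sum_By_B(\kappa_M(B)-1). \tag{2}$$

In particular, $\mathrm{val}(y)\le\mathrm{OPT}(c)$ for every feasible $y$.

A *state* $(c,y,M)$ satisfies the usual invariants of Edmonds' algorithm:

- The dual is feasible, and is supported on singletons and a laminar family of *blossoms*.
- The children of each blossom are joined in an odd cycle by tight edges. For each node $v$ of a blossom $B$, these cycles determine a canonical perfect matching of $B\setminus\{v\}$.
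- Every member of $M$ is tight, and $M$ is canonical inside each maximal blossom.

A state has $\mathrm{ex}(M)=0$. If its matching is perfect, that matching is optimal for $c$.

### 2.2 Search and Repair

$\mathrm{Search}(H,\delta)$ denotes Edmonds' search from the current state. It uses the edge set $H$, all stubs, the edges of $M$, and the blossom cycles. It grows alternating trees from all free nodes, raising outer maximal sets and lowering inner ones at unit rate. It stops at the first augmentation or at time $\delta$, which we call its *radius*.

The search takes $O((|H|+N)\log N)$ operations (Edmonds, 1965; Galil et al., 1986). Stubs add two ways to augment: the stub of an outer node becomes tight, or a tree reaches a set whose base is covered by a stub. One further priority queue handles this.

We use the following standard properties.

**(S1)** An augmenting search returns a matching $M'$ that covers the nodes of $M$ and $a\in\{1,2\}$ more. Measured with the *old* dual, $\mathrm{ex}(M')\le a\delta$. Every old maximal blossom containing a node that is still free has $\kappa_{M'}=1$.

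The bound follows from (2), because both matchings have zero excess under the new dual and $Y_v$ rose by at most $\delta$ at each root. The last statement holds because an augmentation leaves the other trees untouched.

**(S2)** A search that reaches time $\delta$ returns a laminar dual $y'$, feasible on the edges and stubs it used. If there are $K$ free nodes, then $\mathrm{val}(y')=\mathrm{val}(y)+K\delta$.

**(S3)** For this $y'$, every node $v$ satisfies $\sum_{B\ni v}|y'_B-y_B|\le\delta$. For any $L>0$, the total dual value of blossoms with more than $L$ nodes grows by at most $\delta N/L$. Every old blossom $B$ satisfies

$$y'_B\ge y_B-(\delta-d_B)_+,\qquad d_B=\sum_{A\supsetneq B}y_A,$$

where $x_+=\max(x,0)$.

These hold because only maximal sets change. In particular, $y_B$ cannot fall until each old ancestor of $B$ has been lowered to zero in turn.

When $H=E$, either outcome is again a state. When $H\ne E$, the new dual may be infeasible outside $H$. To keep an augmentation, we therefore return to the old dual and apply the following operation.

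**Repair.**

1. While some maximal blossom has $\kappa_{M'}>1$, delete it and set its dual value to zero.
2. Each remaining maximal blossom has one node not matched inside it. Rematch its other nodes canonically, and call the result $M''$.
3. Lower the cost of each member of $M''$ until it is tight.

### 2.3 Sufficient Caches

The cache has parameters $\delta>0$ and an integer $L$ with $20\ln N\le L<N$. Let $\varepsilon$ be the largest power of two not exceeding $1/(4\log_2N)$. Let $k=\Theta(\varepsilon^{-1}\log N)$ be a power of two, with a sufficiently large constant.

The cache interacts with a caller in rounds. Edges have lengths $\ell(e)\ge0$, which the caller may increase between rounds. In each round the cache proposes an edge set $H$. The caller either declares the round *void* or answers with a vector $\Delta\in[-\delta,\delta]^N$. An edge $uv$ is *violated* if $\Delta_u+\Delta_v>\ell(uv)$. The caller must keep the following promise.

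> **(P)** Each node meets at most $L$ violated edges of $H$.

The cache gives each answered round a weight $w$. It is *complete* once these weights sum to at least 1.

Internally, each node $v$ has two *terminals* $v^+$ and $v^-$. Each edge $uv$ has two *arcs*, $(u^+,v^-)$ and $(v^+,u^-)$. An answer defines $\phi(v^+)=\Delta_v$ and $\phi(v^-)=-\Delta_v$. Thus $uv$ is violated exactly when $\phi(u^+)-\phi(v^-)>\ell(uv)$.

Put $r_j=2^j\delta/N$, and let $J$ be least with $r_J\ge2\delta$. For each *scale* $j\in\{0,\dots,J-1\}$, the cache keeps $k$ partitions of the terminals. Each begins with a single part and is only ever refined.

An arc is *$j$-close* if its length is at most $r_j$ and its terminals share a part in at least $0.9k$ partitions of scale $j$. Each arc also has a sampling probability $p$, initially $2^{-\lceil\log_2N\rceil}$.

Following Huang and Jebara, write $\sigma_L$ for selection of the $L$th largest entry of a list. For a part $P$ with at least $L$ terminals, let

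$$\mathrm{spread}(P)=\big(\sigma_L(\phi|_P)+\sigma_L(-\phi|_P)\big)_+ .$$

This is the distance from the $L$th smallest value up to the $L$th largest. Smaller parts have spread zero.

---

**Algorithm 1** One round of the cache.

1. For every terminal and scale $j$, list its first $4L$ arcs that are $j$-close, or all of them if there are fewer. Also sample each arc independently with its probability $p$. Propose the set $H$ of edges with a listed or sampled arc.
2. If the round is void, stop. Otherwise receive $\Delta$.
3. Let $w$ be the largest power of two such that $w\le1/k$ and $w\cdot\mathrm{spread}(P)\le r_j/k$ for every part $P$ of every scale $j$.
4. For each part $P$ of each partition, say of scale $j$:
   - Sort $P$ by $\phi$. Independently cut each gap between consecutive values, where a gap of length $x$ is cut with probability $\min(1,wx/r_j)$. Replace $P$ by the pieces.
   - Call the piece containing position $\lceil|P|/2\rceil$ *central*, and the other terminals of $P$ *moved*.
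   - Set $\psi=\phi$ on moved terminals. For central terminals, let $\psi(u^+)$ be the minimum and $\psi(v^-)$ the maximum of $\phi$ on the central piece.
   - *Flag* every arc $(u^+,v^-)$ inside $P$ with $\psi(u^+)-\psi(v^-)>\ell(uv)$.
5. With probability $kw$, perform a *full check*: flag all arcs of violated edges.
6. For each flagged arc, set $p=1$ if its edge is in $H$. Otherwise double $p$, once per round.

---

Every flagged arc belongs to a violated edge. An arc flagged in Step 4 has a moved terminal, so that step reads only the rows of moved terminals.

### 2.4 Raising the Dual

The procedure Screen connects the search to the cache. Within it, a set is *large* if it has more than $L$ nodes, and *small* otherwise. The *shaved* version $\hat y$ of the current dual agrees with $y$ on small sets, and on large sets it is

$$\hat y_B=\big(y_B-(\delta-d_B)_+\big)_+ .$$

By (S3), a search of radius $\delta$ leaves every large set at or above its shaved value.

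---

**Algorithm 2** $\mathrm{Screen}(L,\delta)$, starting from a state $(c^0,y^0,M^0)$.

1. Start a new cache. Put $g=\lceil N/L\rceil$, and let $E_0$ be the set of edges inside small blossoms of $y^0$.
2. Repeat until $g$ augmentations have occurred or the cache is complete:
   - Let $\ell$ be the slack of the current shaved dual under $c^0$. Obtain $H$ from the cache and run $\mathrm{Search}(H\cup E_0,\delta)$.
   - If the search augments, apply Repair and declare the round void.
   - Otherwise answer $\Delta_v=\sum_{B\ni v,\ B\text{ small}}(y'_B-y_B)$ and discard $y'$.

---

Repair only deletes blossoms, so $\hat y$ only decreases. The lengths are therefore nonnegative and nondecreasing. By (S3), $|\Delta_v|\le\delta$.

The next procedure screens with successively larger caches before it searches the whole graph.

---

**Algorithm 3** $\mathrm{Raise}(\delta)$.

1. Put $L_i=2^i\lceil20\ln N\rceil$ and $\delta_i=(1-2i\varepsilon)\delta$. Let $I$ be least with $L_I\ge N$.
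2. For $i=0,\dots,I-1$, call $\mathrm{Screen}(L_i,\delta_i)$ repeatedly until a call ends with a complete cache.
3. Run $\mathrm{Search}(E,\delta_I)$. While it augments, apply Repair and run it again. When it reaches its radius, adopt its dual.

---

Since $I\le\log_2N$, we have $\delta/2\le\delta_I\le\delta$.

### 2.5 Scaling

Repair changes costs, so an outer loop is needed to reduce the error. $\mathrm{Solve}(c,\eta)$ returns a state $(c',y,M)$ such that

$$M\text{ is perfect},\qquad c'\le c,\qquad \sum_e\big(c(e)-c'(e)\big)\le\eta. \tag{3}$$

Within a call, $N$ is its number of nodes and $C\ge1$ bounds the magnitudes of its input costs. Let $\Lambda$ bound the number of iterations of Step 2 in any call. Section 3.4 shows that a polylogarithmic value suffices. Put

$$\tau=\frac N{2\Lambda},\qquad K_0=300\Lambda,\qquad \alpha=24(1+\ln N).$$

States keep their own copy of the costs, so Repair does not alter the vector $c$ below.

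---

**Algorithm 4** $\mathrm{Solve}(c,\eta)$.

1. Set $y_{\{v\}}=-C$ for all $v$, with no blossoms. Let $G$ be the power of two in $[2NC,4NC)$, and let $R=\emptyset$.
2. Repeat:
   - **(a)** For each maximal blossom $B$ of $y$, call Solve on the subgraph induced by $B$, with edge costs $c$, stub costs $Y_v$ and tolerance $G/(8N)$. Assemble a state from the returned edge costs, duals and matching edges, leaving out the matched stubs. All other costs come from $c$. Nodes outside these blossoms keep their dual values and are free.
   - **(b)** While the number $K$ of free nodes exceeds $K_0$, call $\mathrm{Raise}(\delta)$, where $\delta$ is the power of two in $\big(G/(2\alpha K),\,G/(\alpha K)\big]$.
   - **(c)** For each remaining free node $v$, lower its stub cost to $Y_v$, both in $c$ and in the state. Add the stub to the matching and add $v$ to $R$.
   - **(d)** If $G\le\eta$, leave the loop. Otherwise keep only the dual. Delete its blossoms with more than $\tau$ nodes, and round its values down to multiples of the power of two in $\big(G/(32N),\,G/(16N)\big]$. Halve $G$.
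3. Restore the input costs of the stubs at $R$, and remove those stubs from the matching. Run $\mathrm{Search}(E,\infty)$, adopting each resulting state, until the matching is perfect.

---

### 2.6 Implementation Details

An arc that ceases to be $j$-close never becomes $j$-close again. Each list in Algorithm 1 is therefore maintained by a pointer that passes through its row once. A round retests the listed arcs and advances the pointer to replace those that fail. This costs $\tilde O(NL)$ per round and $\tilde O(N^2)$ in addition.

By (1), a length can be evaluated with a lowest common ancestor query in the blossom forest, after $\tilde O(N)$ preprocessing per round. Arcs are kept in buckets of equal $p$, so sampling takes time nearly linear in the sample size.

All costs and dual values are dyadic rationals. By the usual half-integrality of Edmonds' search, a search whose data and radius are multiples of some unit returns multiples of half that unit. Repair needs no finer unit. Each call of Solve adopts only polylogarithmically many searches outside its recursive calls, and the inputs to those calls are freshly rounded. Precision therefore accumulates only additively along the recursion. With the magnitude bounds of Section 3.4, every number has polylogarithmically many bits.

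## 3 ANALYSIS

We analyze Repair, the cache, Raise and the outer loop in that order.

### 3.1 Repair

For a state $(c,y,M)$, a number $\lambda$ and a matching $Q$, put

$$f_\lambda(Q)=c(Q)+\sum_{v\text{ free in }Q}(Y_v+\lambda),\qquad \Gamma_\lambda=f_\lambda(M)-\min_Q f_\lambda(Q).$$

The minimum is over matchings that cover all nodes covered by $M$. Thus $\Gamma_\lambda\ge0$ is the gain still available if each newly covered node earns a reward $\lambda$.

**Claim 1.** *Suppose a search of radius $\delta$ covers $a$ new nodes and is followed by Repair. The result is a state. Costs fall by at most $3\delta$ in total, and $\mathrm{val}(y)$ falls by at most $\delta$. For every $\lambda$, the new value of $\Gamma_\lambda$ is at most the old value plus $a(\delta-\lambda)$.*

*Proof.* Measure excess with the old costs and dual. Canonical rematching sets all terms of the excess inside the surviving blossoms to zero and changes no other term. Hence $\mathrm{ex}(M'')\le\mathrm{ex}(M')\le a\delta$.

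Every deleted blossom has $\kappa\ge3$, so their dual values sum to at most $\mathrm{ex}(M'')/2\le\delta$. Since $\kappa\le\frac32(\kappa-1)$, the total cost reduction $\mu$ satisfies

$$\mu\le\sum_{e\in M''}s(e)+\sum_{B\text{ deleted}}y_B\,\kappa_{M''}(B)\le\tfrac32\,\mathrm{ex}(M'')\le3\delta.$$

Deletion preserves feasibility. The cycle edges of surviving blossoms cross no deleted set and remain tight. The result is therefore a state.

By (S1), $Y_v$ is unchanged at nodes that remain free. By (2), $f_\lambda$ of the current matching changes by $\mathrm{ex}(M'')-a\lambda-\mu$. The minimum is now over a smaller family of matchings, so it falls by at most $\mu$. Subtracting proves the last statement. □

### 3.2 The Cache

"With high probability" means with probability $1-O(N^{-4})$. The caller may depend on everything that has happened so far, including the current $H$.

**Theorem 2.** *Suppose the caller keeps promise (P), declares at most $\lceil N/L\rceil$ void rounds, and evaluates lengths in $\tilde O(1)$ time. Then the following hold with high probability.*

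*(a) The cache runs for $\tilde O(N/L)$ rounds, proposes $\tilde O(NL)$ edges per round, and spends $\tilde O(N^2)$ time in total.*

*(b) If the cache becomes complete, every edge $e=uv$ satisfies*

$$\sum_t w_t\,a_t(e)\ \ge\ -\varepsilon\big(\ell_{\mathrm{end}}(e)+\delta/N\big). \tag{4}$$

*The sum is over answered rounds, and $\ell_{\mathrm{end}}$ is the length in the last round. The term $a_t(e)$ is $\ell_t(e)-\Delta^t_u-\Delta^t_v$ if $e\notin H_t$, and the positive part of that quantity if $e\in H_t$.*

*Proof of (a).* Spreads are at most $2\delta$, so every weight is $\Omega(1/(Nk))$. There are thus never more than $O(Nk)$ rounds. The weights sum to at most 2.

A moved terminal ends in a piece at most half as large as its former part. The total number of moves is therefore at most

$$m=2NkJ\log_2(2N)=\tilde O(N).$$

The probabilities of the full checks sum to at most $2k$, so with high probability there are $O(k)$ of them.

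At most $k$ rounds have $w=1/k$. In any other answered round, some part has $w\cdot\mathrm{spread}(P)>r_j/(2k)$. With conditional probability at least $1-e^{-1/(2k)}\ge1/(4k)$, a gap between its $L$th smallest and $L$th largest values is cut. Such a cut moves at least $L$ terminals, which can happen at most $m/L$ times. By the Chernoff bound for adaptive trials, there are $O(k(m/L+\log N))=\tilde O(N/L)$ rounds with high probability.

Next we bound the sum of the sampling probabilities. Condition on the history just before a sample is drawn, and fix a part $P$. Suppose $s\ge1$ of its terminals are moved. The flagged set is then determined by those terminals and by which of fewer than $N^2$ affine functions of $s+2$ real variables are positive. The variables are the $s$ moved values and the two extremes of the central piece. There are at most $(2N)^sN^{2(s+2)}\le N^{8s}$ possible sets.

If such a set has total probability at least $4Ls$, the chance that at most $Ls$ of its arcs are sampled is at most $e^{-Ls}\le N^{-20s}$. A union bound over sets, parts and rounds shows that, with high probability, this never occurs. A full check is covered by the same argument, with all $2N$ terminals regarded as moved.

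The set actually flagged consists of violated arcs with a moved terminal. By (P), at most $Ls$ of them have their edge in $H$. In particular, at most $Ls$ were sampled, so the set has total probability below $4Ls$. Step 6 thus adds at most $5Ls$ to $\sum p$ on account of this set.

Initially $\sum p\le N$. Summing over moves and full checks gives $\sum p=\tilde O(NL)$ at all times. Hence every $H$ has $\tilde O(NL)$ edges with high probability.

Each move costs $\tilde O(N)$ time for reading a row, and each full check costs $\tilde O(N^2)$. Apart from the list pointers, the remaining work is $\tilde O(NL)$ per round. The total is $\tilde O(N^2)$. □

For part (b), fix an edge $e=uv$ and its arc $(u^+,v^-)$. In an answered round $t$, let the *level* $j_t$ be the least scale at which the arc is close when $H_t$ is chosen, or $J$ if there is none. Levels never decrease. Put

$$x_t=\Delta^t_u+\Delta^t_v,\qquad \nu_t=(x_t-\ell_t(e))_+,\qquad h_t=\frac{k\,w_t\,\nu_t}{4r_{j_t}}.$$

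**Claim 2.** *Conditional on the history through Step 3 of round $t$, the arc is flagged with probability at least $1-e^{-h_t}$. If $e\notin H_t$, then $h_t\le3/4$.*

*Proof.* We drop the index $t$. If $x\le4r_j$, then $h\le kw$, and the full check gives the first statement. This case includes $j=J$, because $x\le2\delta\le r_J$.

Suppose $x>4r_j$. Then $j<J$ and $\ell(e)\le r_j$, so the interval

$$\big(\phi(v^-)+\ell(e),\ \phi(u^+)-\ell(e)\big)$$

has length at least $x/2\ge\nu/2$. Consider a scale-$j$ part containing both terminals. Suppose a gap containing a point $\theta$ of this interval is cut.

- If the central piece lies below $\theta$, then $\psi(u^+)=\phi(u^+)>\theta+\ell(e)$ and $\psi(v^-)<\theta$.
- If it lies above $\theta$, then $\psi(u^+)>\theta$ and $\psi(v^-)=\phi(v^-)<\theta-\ell(e)$.

In both cases the arc is flagged. The probability of no such cut is at most $\exp(-w\nu/(2r_j))$. At least $k/2$ partitions have such a part, and they are cut independently. This proves the first statement.

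Now let $e\notin H$. If $j=J$, then $h\le1/4$. Otherwise the arc is $j$-close but unlisted, so the scale-$j$ lists at $u^+$ and $v^-$ both hold $4L$ arcs.

Each listed arc has its terminals separated in at most a tenth of the scale-$j$ partitions. By Markov's inequality, at most a fifth of these partitions separate more than $2L$ arcs of a given list. Since $\frac1{10}+\frac15+\frac15<1$, some part $P$ contains $u^+$, $v^-$ and at least $2L$ arcs of each list.

By (P), at least $L$ of these arcs in each list are not violated. So $P$ contains $L$ terminals with value at least $\phi(u^+)-r_j$, and $L$ terminals with value at most $\phi(v^-)+r_j$. Hence $\mathrm{spread}(P)\ge x-2r_j$. Step 3 gives

$$wx\le r_j/k+2wr_j\le3r_j/k,$$

and therefore $h\le3/4$. □

*Proof of Theorem 2(b).* We apply Ville's maximal inequality to two nonnegative supermartingales, indexed by the answered rounds.

Let $D_t=\sum_{i<t}w_i|x_i|$. For a fixed scale $j$, let $n_t$ count the partitions that separate $u^+$ from $v^-$ before round $t$. In round $t$, each other partition separates them independently with probability at most $w_t|x_t|/r_j$. Thus $2^{n_t}\exp(-kD_t/r_j)$ is a supermartingale. Except with probability $2^{-k/10}e^{k/20}\le e^{-k/60}$, for all $t$,

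$$n_t>k/10\quad\Longrightarrow\quad D_t>r_j/20. \tag{5}$$

The second process starts at 1 and is multiplied by $e^{h_t/4}$ in round $t$. If the arc is flagged, the process is further multiplied by $0$ when $e\in H_t$, and by $1/2$ when $e\notin H_t$.

When $e\in H_t$, Claim 2 bounds the expected factor by $e^{h_t/4}e^{-h_t}\le1$. When $e\notin H_t$, we have $h_t\le3/4$, so the flag probability is at least $h_t/2$. The expected factor is then at most $e^{h_t/4}(1-h_t/4)\le1$. Except with probability $N^{-6}$, this process never exceeds $N^6$.

With high probability these events hold for all edges and scales, and we now assume them.

If $e\in H_t$ in every answered round, (4) is immediate. Otherwise let $T$ be the last answered round with $e\notin H_T$. The arc has $p<1$ at the start of that round. So it was never flagged earlier while $e$ was in the cache, and through round $T$ its probability is doubled at most $\lceil\log_2N\rceil$ times. The second process therefore gives

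$$\sum_{t\le T}h_t\le4\ln(2N^7).$$

Write $j=j_T$ and $\ell=\ell_{\mathrm{end}}(e)$. Let

$$Z=\sum_{t\le T}w_t\nu_t,\qquad A=\sum_{t\le T}w_t\,(\ell_t(e)-x_t)_+$$

be the accumulated violation and the accumulated slack. Since levels do not decrease, the choice of $k$ gives

$$Z\le\frac{4r_j}{k}\sum_{t\le T}h_t\le\frac{\varepsilon r_j}{160}. \tag{6}$$

If $j>0$, the arc is not $(j-1)$-close in round $T$. By (5), either $r_j<2\ell$ or $r_j<40D_T$. Also $|x_t|\le\ell_t(e)+|\ell_t(e)-x_t|$, so $D_T\le2\ell+A+Z$. In every case, including $j=0$,

$$r_j\le r_0+80(\ell+A+Z).$$

Substituting in (6) gives $Z\le\frac\varepsilon2(r_0+\ell+A+Z)$, and hence $Z\le\varepsilon(r_0+\ell+A)$. Rounds after $T$ contribute nonnegative terms to (4). Its left side is therefore at least $A-Z\ge-\varepsilon(\ell+r_0)$, and $r_0=\delta/N$. □

### 3.3 Screen and Raise

We now turn (4) into a bound on the number of remaining augmentations. The averaged dual below is used only in the analysis.

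**Claim 3.** *With high probability, $\mathrm{Screen}(L,\delta)$ takes $\tilde O(N^2)$ time and, if its cache becomes complete, ends in a state with $\Gamma_{(1-\varepsilon)\delta}\le8g\delta$.*

*Proof.* In an answered round, let $\tilde y$ agree with the search result $y'$ on small sets and with $\hat y$ on large sets. By (S3), $\tilde y\le y'$. The current costs are at most $c^0$, so the slack $\tilde s$ of $\tilde y$ under $c^0$ is nonnegative on $H$, on $E_0$ and on stubs. By (1),

$$\tilde s(uv)=\ell(uv)-\Delta_u-\Delta_v+2\sum_{B\supseteq\{u,v\},\ B\text{ small}}(y'_B-y_B). \tag{7}$$

If an edge of $H$ is violated, the last sum must be positive. The edge then lies inside a small blossom of $y'$. The small blossoms of $y'$ containing a given node are nested, so fewer than $L$ such edges meet that node. Promise (P) holds, and Theorem 2 applies. Since $|E_0|\le NL$, all the searches together take $\tilde O(N^2)$ time.

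Suppose the cache becomes complete. Let $W=\sum_tw_t\ge1$, put $\lambda=(1-\varepsilon)\delta$, and define

$$y^*=\varepsilon\,\hat y^{\mathrm{end}}+(1-\varepsilon)\sum_t\frac{w_t}{W}\,\tilde y^t .$$

This dual need not be laminar, but (2) applies to it. We bound its slacks, its node sums and its value.

*Slacks.* Under $c^0$, it is feasible on $E_0$ and on stubs. An edge $e\notin E_0$ lies in no small blossom of the current state, so (7) gives $\tilde s_t(e)\ge a_t(e)$. By (4), its slack under $y^*$ is at least

$$\varepsilon\ell_{\mathrm{end}}(e)-\varepsilon\big(\ell_{\mathrm{end}}(e)+\delta/N\big)\ge-\delta/N.$$

*Node sums.* Repair and shaving only lower $Y_v$, and a search raises it by at most $\delta$. Hence $Y^*_v\le Y^0_v+\lambda$.

*Value.* Let $K$ be the initial number of free nodes. By Claim 1, the repairs remove at most $g\delta$ from the dual value, and at least $K-2g$ nodes remain free.

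Shaving removes at most $\delta$ along any chain of blossoms. The minimal large blossoms are disjoint and number at most $g$, so shaving removes at most $g\delta$ in all. By (S3), a search adds at most $g\delta$ to the total on large sets. Thus $\mathrm{val}(\tilde y)\ge\mathrm{val}(y')-2g\delta$, and (S2) gives

$$\mathrm{val}(\tilde y^t)\ge\mathrm{val}(y^0)+K\delta-5g\delta,\qquad \mathrm{val}(\hat y^{\mathrm{end}})\ge\mathrm{val}(y^0)-2g\delta.$$

Therefore $\mathrm{val}(y^*)\ge\mathrm{val}(y^0)+K\lambda-5g\delta$.

Now evaluate $f_\lambda$ in the initial state. By (2), $f_\lambda(M^0)=\mathrm{val}(y^0)+K\lambda$. For any matching $Q$, applying (2) to $y^*$ gives

$$f_\lambda(Q)\ge c^0(Q)+\sum_{v\text{ free in }Q}Y^*_v\ge\mathrm{val}(y^*)-\delta.$$

So initially $\Gamma_\lambda\le6g\delta$. By Claim 1, each of the at most $g$ augmentations adds at most $2\varepsilon\delta$. □

**Claim 4.** *$\mathrm{Raise}(\delta)$ always returns a state, and its expected running time is $\tilde O(N^2)$.*

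*Proof.* The state changes only through Repair and through one search on all of $E$. Both produce states.

Every call of Screen either augments or finishes its stage $i$, so there are at most $N+I$ calls. With probability $1-O(N^{-3})$, Claim 3 holds for all of them. Assume this, and write $g_i=\lceil N/L_i\rceil$.

Stage 0 makes at most $N/g_0+1=O(\log N)$ calls. At the end of stage $i$, we have $\Gamma_\lambda\le8g_i\delta$ for

$$\lambda=(1-\varepsilon)\delta_i\ge\delta_{i+1}+\varepsilon\delta.$$

By Claim 1, each augmentation at radius $\delta_{i+1}$ lowers this nonnegative quantity by at least $\varepsilon\delta$. There are thus at most $8g_i/\varepsilon$ such augmentations.

Since $g_i\le2g_{i+1}$, each later stage makes $O(1/\varepsilon)$ calls. Since $g_{I-1}\le2$, Step 3 makes $O(1/\varepsilon)$ searches. (If $I=0$, then $N$ is bounded by a constant.) The total time is $\tilde O(N^2)$.

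In every execution, a call of Screen has $O(Nk)$ rounds, each costing $\tilde O(N^2)$. Raise therefore never takes more than $\tilde O(N^4)$ time, and the exceptional event contributes $\tilde O(N)$ to the expectation. □

### 3.4 The Outer Loop

**Claim 5.** *Each iteration of Step 2 of Solve begins with a laminar dual that is feasible for $c$, has no blossom with more than $\tau$ nodes, and satisfies $\mathrm{OPT}(c)-\mathrm{val}(y)\le G$. The output of Solve satisfies (3).*

*Proof.* We use induction on $N$, and on the iterations within a call. The initial dual is feasible and has value $-NC$, while $\mathrm{OPT}(c)\le NC$.

*Step (a).* The restriction of $y$ to the subsets of a maximal blossom $B$ is feasible for the instance on $B$. By (3), the returned dual has value at least that of this restriction, less $G/(8N)$.

The stubs of the instance ensure that no $Y_v$ increases. So edges leaving $B$, and the true stubs, stay feasible. The assembled triple is therefore a state. Its costs are below $c$ by at most $G/8$ in total, and its dual value is at least $\mathrm{OPT}(c)-9G/8$. Its blossoms have at most $\tau$ nodes.

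*Step (b).* An augmentation made with $K'$ free nodes has radius at most $G/(\alpha K')$, and $K'$ strictly decreases. These radii sum to at most $G(1+\ln N)/\alpha=G/24$. By Claim 1, the repairs lower costs by at most $G/8$ and the dual value by at most $G/24$.

The dual value never exceeds $\mathrm{OPT}(c)$, so the adopted searches raise it by less than $2G$ in total. A call of Raise that leaves at least half of its $K$ free nodes adopts a search that adds at least

$$(K/2)(\delta/2)>G/(8\alpha).$$

There are at most $16\alpha$ such calls, and at most $\alpha$ others.

The adopted radii thus sum to at most $17G/K_0$. By (S3), blossoms with more than $\tau$ nodes end with total dual value at most

$$\frac N\tau\cdot\frac{17G}{K_0}=\frac{34\Lambda G}{300\Lambda}\le\frac G8.$$

*Steps (c) and (d).* After (c), the state has a perfect matching, and its costs are below the updated $c$ by at most $G/4$ in total. Hence

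$$\mathrm{OPT}(c)\le c(M)\le\mathrm{val}(y)+G/4.$$

Deleting the blossoms with more than $\tau$ nodes loses at most $G/8$. Rounding at most $2N$ values loses at most $G/8$. Both operations preserve feasibility, so the invariant holds with $G/2$.

*Step 3.* Raising stub costs and removing those stubs from the matching preserves the state. The subsequent searches change no costs. The final costs are below the input costs by at most $G/4\le\eta$ in total. □

*Proof of Theorem 1.* Call Solve with $\eta=1/2$. By (3),

$$c(M)\le c'(M)+\tfrac12=\mathrm{OPT}(c')+\tfrac12\le\mathrm{OPT}(c)+\tfrac12.$$

The input costs are integers, so $M$ is optimal. This holds for every outcome of the random choices.

We next bound $\Lambda$. Within a call, $Y_v\le c(v)\le C$. At the start of Step (a) and throughout Step (b), the dual is feasible and within $2G$ of optimal. By (2), the edge or stub covering $v$ in an optimal matching has slack at most $2G$.

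If it is an edge, (1) gives $Y_v\ge-2C-2G$. If it is the stub, then $Y_v\ge c(v)-2G$. Stub costs are reset only to such values $Y_v$, and the values of $G$ sum to $O(NC)$. Hence $|Y_v|=O(NC)$.

Each level of recursion thus multiplies $C$ by $O(N)$ and the ratio $C/\eta$ by a polynomial in $N$. The depth is at most $\log_2N$, because $\tau\le N/2$. In terms of the original input, $\Lambda=O(\log C+\log^2N)$ therefore suffices.

Apart from recursion, a call makes $O(\Lambda\alpha)$ calls of Raise and at most $|R|\le\Lambda K_0$ final searches. By Claim 4, this work takes expected time at most $qN^2$, where $q$ is polylogarithmic in the original parameters.

In each iteration, the recursive instances are disjoint and have at most $\tau$ nodes. Their squared sizes sum to at most $N\tau$. If every smaller instance on $n$ nodes takes expected time at most $2qn^2$, the call takes expected time at most

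$$qN^2+\Lambda\cdot2q\,N\tau=2qN^2 .$$

Induction completes the proof. □

**Corollary 1.** *Consider maximum weight perfect $b$-matching in a general graph with integer weights and positive degree targets $b_v$, in the version where an edge may be used repeatedly. If the instance is feasible and $B=\sum_vb_v$, it can be solved in expected time $O(B^2\,\mathrm{polylog}(BC))$.*

*Proof.* Replace each node $v$ by $b_v$ copies, join all copies of adjacent nodes with the original weight, and apply Theorem 1. □

## 4 DISCUSSION

This article showed that exact weighted matching in general graphs, with integer weights, costs only a polylogarithmic factor more in expectation than reading a dense weight matrix. The randomness assumption behind sufficient selection is replaced by random choices that the algorithm makes itself. The bound improves on $\tilde O(|E|\sqrt N)$ whenever $|E|$ exceeds $N^{1.5}$ by a sufficiently large polylogarithmic factor.

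The result has several limits. The caches grow until they contain the whole graph, so the linear memory of Huang and Jebara's bipartite method is not retained. Corollary 1 allows repeated edges, and we do not prove a nearly quadratic bound for non-bipartite $b$-matching in which $b>1$ and each edge may be used only once. The logarithmic factors are large, and we report no experiments.

Theorem 2 makes no reference to matchings, and uses the solver only through promise (P). It may therefore apply to other problems whose duals are sums of node terms outside small groups of nodes. Non-bipartite $b$-matching without repeated edges is the natural next candidate.
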